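\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dmat}{\mathbf{d}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\exampleType}[1]{\vspace{3mm}\noindent\underline{Example} (\textit{#1}): }
\newcommand{\exend}{\hfill$\triangle$\vspace{2mm}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Design-based Inference Without Normality:\\
On Estimating the Sampling Distribution of\\
Linear Estimators in any Experimental Design}
\author{Claude}
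\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper shows how to estimate the entire sampling distribution of a linear estimator, and how to obtain confidence intervals from it, in essentially any design that permits consistent estimation. Apart from assignment probabilities bounded away from zero, the only requirement on the design is that $N=n/\|\dmat\|$ grow, where $n$ is the number of units and $\dmat$ is the first-order design matrix of \citet{middleton}. No central limit theorem is assumed, joint assignment probabilities may be zero, and higher-order dependence is unrestricted. There are three results.

\begin{enumerate}
\item In every such design, the part of the sampling distribution that cannot be learned reduces asymptotically to one number: the variance that the estimator would have under independent assignment. The ordinary ``robust'' variance estimator bounds this number, whatever the design (Theorems \ref{thm.factor} and \ref{thm.estimate}).

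\item Re-randomizing a vanishing fraction of the units leaves the limit distribution of the estimator unchanged and yields asymptotically valid confidence intervals. When that one number is negligible or estimable, the intervals are as short as those of an oracle who knows the sampling distribution. When the limit is normal, they are no more conservative than Neyman's (Theorems \ref{thm.interval} and \ref{thm.free}).

\item The number of units required is determined exactly. If the estimation error has order $1/r$, then changing $m$ assignments delivers oracle length in every design if and only if $m\log N/r^2\to\infty$ (Theorems \ref{thm.free} and \ref{thm.lower.interval}). For designs with bounded $\|\dmat\|$ the threshold is $n/\log n$. For $m\le N$, the minimax error in estimating the distribution itself has order $(N+m\log N)^{-1/2}$ (Theorems \ref{thm.rate} and \ref{thm.lower.rate}).
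\end{enumerate}

Past work on general designs has concentrated on the variance. \citet{aronowsamii} and \citet{middleton} give variance bounds for arbitrary designs, and \citet{hms}, \citet{chattopadhyay} and \citet{klosin} give better ones. \citet{chang} shows that $\|\dmat\|$ governs the convergence of point estimators and notes the difficulty of proving a central limit theorem at this level of generality. A variance bound becomes an interval only through a normal approximation, which can fail, or a tail inequality such as Chebyshev's, which more than doubles the length at the 95\% level. Distributional results have been obtained for particular designs, including complete randomization \citep{liding,imbensmenzel,freidling} and rerandomization \citep{ldr}. Fisher's test applies to any design, but its exactness is for sharp null hypotheses.

\subsection{The Neyman Causal Model}

An experiment has $n$ units and $k\ge2$ arms. Unit $j$ has a nonrandom potential outcome $y_{aj}$ for each arm $a$, and there is no interference \citep{neyman}. The indicator $R_{aj}$ equals one if unit $j$ is placed in arm $a$, in which case $y_{aj}$ is observed. The \textit{design} is the joint distribution of the indicators, and it is known. The \textit{Bernoulli design} has the same probabilities $\pi_{aj}=\E[R_{aj}]$ but assigns units independently. Asymptotic statements refer to arbitrary sequences of populations and designs, with the index $n$ suppressed.

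\subsection{Notation}

As in \citet{middleton}, $y$ is the length-$kn$ vector of all potential outcomes, $\R$ is the diagonal matrix of indicators, and $\bpi=\E[\R]$. For a length-$kn$ vector $z$, write $z_j\in\mathbb{R}^k$ for the entries that belong to unit $j$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\ii=\sqrt{-1}$, and $C$ is an absolute constant that may change from line to line.

\begin{definition}[Design matrix and effective sample size]
Let $w$ have entries $w_{aj}:=R_{aj}/\pi_{aj}-1$. The first-order design matrix is $\dmat:=\E[ww']$, and the effective sample size is $N:=n/\|\dmat\|$.
\end{definition}

The largest variance of $n^{-1}w'z$ over $\|z\|^2\le n$ is $1/N$ \citep[cf.][]{chang}. So $N\to\infty$ says precisely that Horvitz-Thompson estimators are uniformly consistent in mean square. Some $\pi_{aj}$ is at most $1/2$, so some diagonal entry of $\dmat$ is at least one, and $N\le n$.

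The characteristic function of a distribution $G$ is $\phi_G$. For $\tau>0$, functions of $t$ will be compared in the seminorm
\[
\|f\|_\tau:=\int_{-\tau}^{\tau}|f(t)|\,\frac{dt}{|t|}.
\]
For a fixed level $\alpha\in(0,1)$, the two-sided critical values of $G$ are
\[
q(G):=\min\{x\ge0: G[-x,x]\ge1-\alpha\},\qquad q^+(G):=\inf\{x\ge0: G[-x,x]>1-\alpha\}.
\]
They agree unless $G[-x,x]$ is flat at height $1-\alpha$. Finally, $W_1(G,G')$ is the Wasserstein distance, the supremum of $\int g\,d(G-G')$ over 1-Lipschitz functions $g$.

\section{Linear estimators}

\subsection{Definition}

A linear estimator has the form $\widehat\delta=c'\mathbf{W}\R y$, where $c$ is a contrast vector and $\mathbf{W}$ may depend on $\R$. \citet{middleton} shows that its first-order Taylor approximation is a constant plus a Horvitz-Thompson estimator. If $\delta$ is the mean of that approximation, its error is $n^{-1}w'z$ for a nonrandom vector $z$, which is $n$ times his $z_c$. For the Horvitz-Thompson estimator itself the representation is exact, with $z_{aj}=c_ay_{aj}$.

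\begin{definition}[Estimation error]
Let $X_j:=n^{-1}w_j'z_j$ and $T:=\sum_jX_j$. The sampling distribution, $F$, is the distribution of $T$, and $\phi:=\phi_F$. The Bernoulli variance is
\begin{align}\label{eq.sigma}
\sigma^2:=\sum_j\E[X_j^2]=\frac1{n^2}\sum_{j}\sum_a\frac{z_{aj}^2}{\pi_{aj}}-\frac1{n^2}\sum_j\Big(\sum_az_{aj}\Big)^2 .
\end{align}
\end{definition}

Until Section \ref{sec.asymptotics}, we suppose that $\widehat\delta-\delta=T$ and that $z_{aj}$ is observed when unit $j$ is in arm $a$, as for Horvitz-Thompson. The following conditions are in force throughout, with constants that do not depend on $n$.

\begin{condition}[Positivity]\label{cond.pi}
$\pi_{aj}\ge\pi_0>0$ for all $a$ and $j$.
\end{condition}

\begin{condition}[Bounded fourth moment]\label{cond.z}
$n^{-1}\sum_j\|z_j\|^4\le K^4$.
\end{condition}

Set $\gamma:=K^2/\pi_0^3$. Since $k\le1/\pi_0$, we have $\|w_j\|^2\le(1/\pi_0-1)^2+k-1\le1/\pi_0^2$. Hence, for every assignment,
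\begin{align}\label{eq.basic}
|X_j|\le\frac{\|z_j\|}{n\pi_0},\qquad \sum_jX_j^2\le\frac\gamma n,\qquad\sum_j|X_j|^3\le\frac{\gamma^{3/2}}{n^2}.
\end{align}
Also, $\sigma^2\le\gamma/n$ and $\V(T)\le\gamma/N$.

\subsection{Why the variance is not enough}

\begin{definition}[Walsh design]\label{def.walsh}
Divide the units into $M=2^p$ clusters of equal size, labeled by $\{0,1\}^p$, and let $u(j)$ be the label of unit $j$'s cluster. For $\ell\in\{0,1\}^p$ let $\chi_\ell(j):=(-1)^{\ell'u(j)}$. Draw $J$ uniformly from $\{0,1\}^p$ and an independent fair sign $\xi$. Unit $j$ is treated (arm 2) if $D_j:=\xi\chi_J(j)$ is $+1$ and is a control (arm 1) otherwise.
\end{definition}

The clusters receive pairwise independent fair assignments. So $\dmat$ is the same as under independent assignment of clusters, $\|\dmat\|=2n/M$ and $N=M/2$. The Horvitz-Thompson estimator of the average treatment effect has error
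\begin{align}\label{eq.walsh}
T=n^{-1}\sum_jD_j(y_{1j}+y_{2j}).
\end{align}

\exampleType{An exact variance estimate and an invalid interval} Take $M=n$ with $p\ge4$ even, and let $y_{1j}=y_{2j}=(-1)^{u_1u_2+u_3u_4+\dots+u_{p-3}u_{p-2}}$, where $u=u(j)$. The sum in (\ref{eq.walsh}) factors over pairs of coordinates. It gives $|T|=4/\sqrt n$ if the last two coordinates of $J$ are zero, and $T=0$ otherwise. The design matrix is that of the Bernoulli design, and the robust variance estimator, $4n^{-2}\sum_{a,j}R_{aj}y_{aj}^2=4/n$, equals the true variance for every assignment. Yet the error is two standard errors with probability $1/4$. The usual 95\% interval therefore has coverage 75\%, however large $n$ is. See \citet{chen} for a related failure in survey sampling. \exend

\section{Sampling distributions}\label{sec.distribution}

The variance of $T$ is unidentified because it contains products of two potential outcomes of one unit. Higher moments contain many more such products, so one might expect a new obstacle at every order. This section shows that they all collapse into $\sigma^2$.

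\begin{definition}[Design factor]
The ``design factor'' is the polynomial
\[
\psi(t):=\E\Big[\prod_{j=1}^n(1+\ii tX_j)\Big].
\]
\end{definition}

Each unit appears once in the product, so no term of $\psi$ involves two potential outcomes of the same unit.

\begin{theorem}[Factorization]\label{thm.factor}
For any design and any real $t$, with $\lambda=\gamma t^2/n$,
\[
\big|\psi(t)-e^{\sigma^2t^2/2}\phi(t)\big|\le N^{-1/2}\sqrt\lambda\,e^{\lambda}.
\]
\end{theorem}

\begin{proof}
First, $Q:=\sum_jX_j^2$ is close to its mean, $\sigma^2$, because it is linear in the indicators. If $x_{aj}$ is the value of $X_j$ when unit $j$ is in arm $a$, then $Q-\sigma^2=\sum_{a,j}w_{aj}\pi_{aj}x_{aj}^2$. By (\ref{eq.basic}),
\[
\V(Q)\le\frac nN\sum_j\max_ax_{aj}^4\le\frac{\gamma^2}{n^2N}.
\]
Next, for real $x$ we have $|\log(1+\ii x)-\ii x-x^2/2|\le|x|^3/3$, since the derivative of the difference is $-\ii x^2/(1+\ii x)$. The numbers $b_1=\sum_j\log(1+\ii tX_j)$ and $b_2=\ii tT+\sigma^2t^2/2$ both have real part at most $\lambda/2$. Therefore
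\[
|e^{b_1}-e^{b_2}|\le e^{\lambda/2}|b_1-b_2|\le e^{\lambda/2}\Big(\frac{t^2}2|Q-\sigma^2|+\frac{|t|^3}3\sum_j|X_j|^3\Big).
\]
By (\ref{eq.basic}) and $N\le n$, the expectation is at most $N^{-1/2}e^{\lambda/2}(\lambda/2+\lambda^{3/2}/3)$. Finally, $\sqrt\lambda/2+\lambda/3\le3/8+\lambda/2\le e^{\lambda/2}$.
\end{proof}

Thus $\phi(t)\approx e^{-\sigma^2t^2/2}\psi(t)$. The first factor is the normal approximation for the Bernoulli design, and the second carries all of the dependence between assignments.

\exampleType{Bernoulli and paired randomization} In the Bernoulli design $\psi\equiv1$, and the theorem is the central limit theorem. Under paired randomization, $\psi(t)=\prod(1-t^2\E[X_jX_{j'}])$, with one factor for each pair $\{j,j'\}$. This involves $y_{2j}y_{2j'}$, which is never observed, but only because the design never treats both members of a pair. An obstacle of that kind can be removed by the experimenter. \exend

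\begin{remark}
The product $\prod_j(1+\ii tX_j)$ is the device that \citet{mcleish} uses to prove central limit theorems, under conditions that make its mean tend to one. Here the mean is left free and is estimated from the data.
\end{remark}

\section{Sampling distribution estimation}\label{sec.estimation}

\subsection{Probing a design}

\begin{definition}[Probed design]
Fix $0<m\le n$ and let $\epsilon:=m/n$. Draw an assignment from the original design. Then, independently of that draw and of each other, make each unit a ``probe'' with probability $\epsilon$, and give each probe $j$ a fresh arm drawn with probabilities $\pi_{1j},\dots,\pi_{kj}$. Let $B_{aj}$ indicate that unit $j$ is a probe with fresh arm $a$, and let $B_j:=\sum_aB_{aj}$.
\end{definition}

\begin{lemma}[Cost of probing]\label{lem.cost}
The probed design has the same $\bpi$ and $\sigma^2$ as the original, and its effective sample size is at least $N$. Its error, $T^{\rm P}$, satisfies
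\[
\E\big[(T^{\rm P}-(1-\epsilon)T)^2\big]=(2\epsilon-\epsilon^2)\sigma^2\le2\gamma\epsilon/n.
\]
\end{lemma}

\begin{proof}
The distribution of each unit's arm is unchanged, and covariances between different units are multiplied by $(1-\epsilon)^2$. So the new design matrix is $(1-\epsilon)^2\dmat+(2\epsilon-\epsilon^2)\dmat^{\rm B}$, where $\dmat^{\rm B}$ belongs to the Bernoulli design. When sorted by unit, $\dmat^{\rm B}$ is block diagonal and its blocks are principal submatrices of $\dmat$. Hence $\|\dmat^{\rm B}\|\le\|\dmat\|$, which proves the first sentence.

Let $X_j^\circ$ be the value of $X_j$ at the fresh arm. Then
\[
T^{\rm P}-(1-\epsilon)T=\sum_j\big\{(\epsilon-B_j)X_j+B_jX_j^\circ\big\}.
\]
Given the original assignment, the terms are independent, with mean zero and variance $\epsilon(1-\epsilon)X_j^2+\epsilon\E[X_j^2]$. Sum and take expectations.
\end{proof}

\begin{remark}
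Adding a few independently drawn units to make a variance estimable is an old idea in systematic sampling \citep{zinger}. The next theorem shows that such units reveal the whole distribution, and that they do so in any design.
\end{remark}

\subsection{An unbiased estimator of the design factor}

Call the design whose sampling distribution is wanted the \textit{target}. It may be the original design, the probed design, or any other design with probabilities $\bpi$. In the rest of this section $F$, $\phi$, $\psi$ and $N$ refer to the target. Let $w^*$ be a simulated draw of $w$ from the target, independent of the experiment, and let $\E^*$ average over it.

\begin{definition}[Design factor estimator]\label{def.psihat}
\[
\widehat\psi(t):=\E^*\Big[\prod_{j=1}^n\big(1+\ii t\widehat X_j^*\big)\Big],\qquad\text{where}\qquad\widehat X_j^*:=\frac1m\sum_aw^*_{aj}\frac{B_{aj}z_{aj}}{\pi_{aj}} .
\]
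\end{definition}

The estimator uses only the observed outcomes of the probes.

\begin{theorem}[Estimation in any design]\label{thm.estimate}
For any target with $N\ge1$, $\widehat\psi$ is unbiased for $\psi$, and for every $\tau>0$,
\[
\E\,\big\|\widehat\psi-e^{\sigma^2t^2/2}\phi\big\|_\tau\le5N^{-1/4}\exp\big(\gamma\tau^2/m\big).
\]
\end{theorem}

\begin{proof}
Write $\widehat X_j^*=w_j^{*\prime}\zeta_j$, where $\zeta_{aj}:=B_{aj}z_{aj}/(m\pi_{aj})$. The vectors $\zeta_j$ are independent with means $z_j/n$, which gives unbiasedness. At most one entry of $\zeta_j$ is nonzero, so $\E[\zeta_j\zeta_j']$ is diagonal with entries $z_{aj}^2/(nm\pi_{aj})$. The covariance matrix $\mathbf{v}_j$ of $\zeta_j$ therefore satisfies
\begin{align}\label{eq.v}
\|\mathbf{v}_j\|\le\|z_j\|^2/(nm\pi_0).
\end{align}

To compute the variance, take two independent draws $w^*$ and $w^{**}$ from the target, with error terms $X_j^*$ and $X_j^{**}$. Put
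\[
A_j:=(1+\ii tX_j^*)(1-\ii tX_j^{**}),\qquad h_j:=w_j^{*\prime}\mathbf{v}_jw_j^{**},\qquad b_j:=t^2h_j/A_j .
\]
Given the two draws, $(1+\ii t\widehat X_j^*)(1-\ii t\widehat X_j^{**})$ has mean $A_j+t^2h_j$, and these variables are independent over $j$. Hence
\begin{align}\label{eq.var}
\E|\widehat\psi(t)-\psi(t)|^2=\E\Big[\prod_jA_j\cdot\Big(\prod_j(1+b_j)-1\Big)\Big].
\end{align}

Now let $\lambda:=\gamma t^2/m$. By (\ref{eq.basic}) and $m\le n$, $|\prod_jA_j|\le e^\lambda$. Also $|A_j|\ge1$ and $|1-1/A_j|\le|t|(|X_j^*|+|X_j^{**}|)$, while (\ref{eq.v}) gives $|h_j|\le\|z_j\|^2/(nm\pi_0^3)$. With Condition \ref{cond.z}, it follows that for every pair of draws
\[
\sum_j|b_j|\le\lambda,\qquad\sum_j|b_j|^2\le\frac{\lambda^2}n,\qquad\Big|\sum_jb_j-t^2\sum_jh_j\Big|\le\frac{2|t|^3\gamma^{3/2}}{nm}\le\frac{2\lambda^{3/2}}{\sqrt n}.
\]
The design enters only through $\sum_jh_j$. Given $w^*$, this sum is linear in $w^{**}$, so the first-order design matrix controls it:
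\[
\E\Big[\Big(t^2\sum_jh_j\Big)^2\Big]\le t^4\,\frac nN\sum_j\E\|\mathbf{v}_jw_j^*\|^2\le\frac{\lambda^2}N .
\]
For complex $b$ we have $|1+b-e^b|\le|b|^2e^{|b|}$ and $|e^b-1|\le|b|e^{|b|}$. Replacing the factors $1+b_j$ by $e^{b_j}$ one at a time gives
\[
\Big|\prod_j(1+b_j)-1\Big|\le e^\lambda\Big(\Big|\sum_jb_j\Big|+\sum_j|b_j|^2\Big).
\]
Substituting in (\ref{eq.var}) and using $N\le n$,
\[
\E|\widehat\psi(t)-\psi(t)|^2\le N^{-1/2}e^{2\lambda}\big(\lambda+2\lambda^{3/2}+\lambda^2\big)=N^{-1/2}e^{2\lambda}\lambda\big(1+\sqrt\lambda\big)^2 .
\]

Combining this with Theorem \ref{thm.factor}, and using $\gamma t^2/n\le\lambda$ and $N\ge1$,
\[
\E\big|\widehat\psi(t)-e^{\sigma^2t^2/2}\phi(t)\big|\le N^{-1/4}\sqrt\lambda\,\big(2+\sqrt\lambda\big)e^\lambda .
\]
Integrate against $dt/|t|$, substituting $x=\sqrt\lambda$. With $U^2=\gamma\tau^2/m$, the result is
\[
2N^{-1/4}\int_0^U(2+x)e^{x^2}dx\le5N^{-1/4}e^{U^2},
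\]
because $\int_0^Ue^{x^2}dx\le\min(U,1/U)e^{U^2}$ and $\int_0^Uxe^{x^2}dx\le e^{U^2}/2$.
\end{proof}

\begin{remark}
The target need not be the design that was run. A Bernoulli experiment is a probed design with $m=n$, so it yields an estimate of the design factor of every other design with the same $\bpi$. Since $\sigma^2$ is common to all of them, this gives an empirical counterpart to the spectral comparison of designs in \citet{middleton}.
\end{remark}

\subsection{Rate of estimation}

An average over $m$ probes is accurate only to order $m^{-1/2}$. But the bound in Theorem \ref{thm.estimate} stays small for frequencies up to a multiple of $\sqrt{m\log N}$, so the probes resolve the sampling distribution on a finer scale. To separate this from the problem of identifying $\sigma^2$, suppose for now that $\sigma^2$ is approximately known.

\begin{theorem}[Rate]\label{thm.rate}
Let $N\ge3$ and $0<m\le N$. Suppose a number $s\ge0$ is given with $|s-\sigma^2|\le\gamma N^{-1/4}/n$. Then, for any target, there is an estimator $\widehat F$ with
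\[
\E\,W_1(\widehat F,F)\le C\sqrt{\frac{\gamma}{N+m\log N}} .
\]
\end{theorem}

\begin{proof}
Rescale the outcomes so that $\gamma=N$. Then $F$ has second moment at most one. If $m\log N\le8N$, the point mass at zero will do. Otherwise let $\tau^2=m\log N/(8N)$, which lies in $[1,\log N]$, and let $\widehat\phi=e^{-st^2/2}\widehat\psi$. Since $|s-\sigma^2|\tau^2\le N^{-1/4}\log N/8\le1$, Theorem \ref{thm.estimate} gives
\[
\E\|\widehat\phi-\phi\|_\tau\le5N^{-1/8}+\big\|e^{(\sigma^2-s)t^2/2}-1\big\|_\tau\le CN^{-1/8}.
\]
Let $\widehat F$ minimize $\|\phi_G-\widehat\phi\|_\tau$, to within $N^{-1/8}$, over distributions $G$ with second moment at most one. Then $\Delta:=\|\phi_{\widehat F}-\phi\|_\tau$ has mean at most $CN^{-1/8}$.

Fix a random variable $U$ with finite variance whose characteristic function vanishes outside $[-1,1]$. Convolving $\widehat F$ and $F$ with the distribution of $U/\tau$ moves each by at most $C/\tau$ in $W_1$. The convolutions have second moments at most $C$, and by Fourier inversion their densities differ by at most $\tau\Delta$. Integrate a 1-Lipschitz function that vanishes at zero against the difference. The region $|x|\le\tau$ contributes at most $\tau^3\Delta$, and the rest at most $C/\tau$. Hence
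\[
\E\,W_1(\widehat F,F)\le C\tau^{-1}\big(1+N^{-1/8}\log^2N\big)\le C/\tau. \qedhere
\]
\end{proof}

\section{Confidence intervals}\label{sec.intervals}

In this section and the next, the probed design is both the design that is run and the target. Thus $\widehat\delta$, $T$, $F$ and $\widehat\psi$ refer to it, and the point estimate uses all $n$ units. By Lemma \ref{lem.cost}, the bounds above hold with $N$ equal to the effective sample size of the original design, and $N$ now has that meaning.

Where a variance bound takes a conservative value of the unidentified part of the variance, the following interval takes a conservative value of the critical point.

\begin{definition}[Probe interval]\label{def.interval}
Let $\widehat I\subset[0,\infty)$ be an interval estimate of $\sigma^2$, and let $\tau,\eta>0$. Let $\mathcal{F}$ be the set of probability distributions $G$ such that
\[
\big\|\phi_G-e^{-st^2/2}\widehat\psi\big\|_\tau\le\eta\quad\text{for some }s\in\widehat I .
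\]
Put $\widehat q:=\sup_{G\in\mathcal{F}}q(G)$, with $\widehat q:=\infty$ if $\mathcal{F}$ is empty. The ``probe interval'' is $\widehat\delta\pm(\widehat q+1/\tau)$.
\end{definition}

\begin{theorem}[Finite-sample coverage]\label{thm.finite}
For the Horvitz-Thompson estimator in any design with $N\ge1$, the probe interval misses $\delta$ with probability at most
\[
\alpha+\Pb(\sigma^2\notin\widehat I)+5\eta^{-1}N^{-1/4}\exp(\gamma\tau^2/m).
\]
\end{theorem}

\begin{proof}
Consider the event
\begin{align}\label{eq.good}
\sigma^2\in\widehat I\qquad\text{and}\qquad\big\|\widehat\psi-e^{\sigma^2t^2/2}\phi\big\|_\tau\le\eta .
\end{align}
On this event $F\in\mathcal{F}$, with $s=\sigma^2$, and so $\widehat q\ge q(F)$. A miss then requires $|T|>q(F)$, which has probability at most $\alpha$. Theorem \ref{thm.estimate} and Markov's inequality bound the probability that (\ref{eq.good}) fails.
\end{proof}

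\begin{remark}
Maximizing over a confidence set for a nuisance parameter follows \citet{bergerboos}. It requires no independence between $\widehat q$ and $\widehat\delta$. All of $\widehat I$ must be searched, because adding normal noise to a multimodal distribution can reduce its critical value.
\end{remark}

\section{Asymptotics}\label{sec.asymptotics}

\subsection{Conditions for plug-in estimation}

For regression estimators, $z$ involves coefficients that must be estimated, and $T$ is only the leading term of the error.

\begin{condition}[Linearization]\label{cond.lin}
$\widehat\delta-\delta=T+O_p(1/N)$. Moreover, $z=\sum_l\beta_lz^{(l)}$, where $\beta$ is bounded and has fixed length, each $z^{(l)}$ is nonrandom and satisfies Condition \ref{cond.z}, and $z^{(l)}_{aj}$ is observed when unit $j$ is in arm $a$. There is an estimator $\widehat\beta=\beta+O_p(N^{-1/2})$.
\end{condition}

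Under this condition, $\widehat\psi$ is computed from $\widehat z:=\sum_l\widehat\beta_lz^{(l)}$. For Horvitz-Thompson, set $\widehat z:=z$.

\exampleType{Weighted least squares} Let $\x$ be a bounded matrix of arm indicators and covariates, with $kn$ rows and a fixed number of columns, and let $\mathbf{g}$ be a bounded diagonal matrix of weights. The estimator is $c'\widehat b$, where $\widehat b=(\x'\mathbf{g}\R\x)^{-1}\x'\mathbf{g}\R y$. This includes OLS, the H\'ajek estimator and the difference-in-means. Suppose that $y$ has a bounded fourth moment and that $\mathbf{H}=n^{-1}\x'\mathbf{g}\bpi\x$ has a bounded inverse. With $b=n^{-1}\mathbf{H}^{-1}\x'\mathbf{g}\bpi y$,
\[
\widehat b-b=\big(\mathbf{H}+n^{-1}\x'\mathbf{g}(\R-\bpi)\x\big)^{-1}\,n^{-1}\x'\mathbf{g}(\R-\bpi)(y-\x b).
\]
Every entry of the two random terms has the form $n^{-1}w'v$ with $\|v\|^2=O(n)$, and so is $O_p(N^{-1/2})$. Condition \ref{cond.lin} follows, with $\delta=c'b$, $z=\bpi\diag(y-\x b)\mathbf{g}\x\mathbf{H}^{-1}c$ and $\beta=(1,-b')'$. \exend

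\begin{lemma}[Plug-in]\label{lem.plugin}
Suppose Condition \ref{cond.lin} holds, $N\to\infty$, $\tau^2=o(m\log N)$ and $\tau\le N^{3/4}$. Then replacing $z$ by $\widehat z$ changes $\widehat\psi$ by $o_p(N^{-1/8})$ in $\|\cdot\|_\tau$.
\end{lemma}

\begin{proof}
Write $\widehat X_j^*(v)$ for the quantity in Definition \ref{def.psihat} computed from a vector $v$. For $0\le\kappa\le1$ put $Y_j=\widehat X_j^*(z)+\kappa\Delta_j$, where $\Delta_j=\widehat X^*_j(\widehat z-z)$. We have $|\widehat X_j^*(z^{(l)})|\le B_j\|z_j^{(l)}\|/(m\pi_0^2)$, and the squares of these bounds have expected sum $O(1/m)$. So, uniformly in $w^*$ and $\kappa$,
\[
\sum_jY_j^2=O_p(1/m),\qquad\sum_j|\Delta_jY_j|=O_p(N^{-1/2}/m).
\]
By (\ref{eq.v}), $\sum_j\widehat X_j^*(z^{(l)})$ has second moment at most $\gamma/N+\gamma/m$. Therefore
\[
\E^*\Big|\sum_j\Delta_j\Big|=O_p\big(N^{-1}+(Nm)^{-1/2}\big).
\]
The derivative of $\prod_j(1+\ii tY_j)$ in $\kappa$ is that product times $\sum_j\ii t\Delta_j/(1+\ii tY_j)$. Its modulus is at most
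\[
\exp\Big(\frac{t^2}2\sum_jY_j^2\Big)\Big(|t|\,\Big|\sum_j\Delta_j\Big|+t^2\sum_j|\Delta_jY_j|\Big).
\]
Integrating over $\kappa$, $w^*$ and $dt/|t|$ bounds the change in $\widehat\psi$ by
\[
e^{O_p(\tau^2/m)}\,O_p\Big(\frac\tau N+\frac{\tau}{\sqrt{Nm}}+\frac{\tau^2}{m\sqrt N}\Big)=N^{o_p(1)}\,O_p(N^{-1/4}). \qedhere
\]
\end{proof}

\exampleType{Robust standard errors in any design} Let $\bar\sigma^2$ be the first term on the right of (\ref{eq.sigma}), so that $\sigma^2\le\bar\sigma^2$, and estimate it by
\[
\widehat\sigma^2_{\rm HC}:=n^{-2}\sum_{a,j}R_{aj}\widehat z_{aj}^2/\pi_{aj}^2 .
\]
For OLS this is the Eicker-Huber-White estimator, with the expected Gram matrix in place of the realized one. When $\widehat z=z$, the difference $n(\widehat\sigma^2_{\rm HC}-\bar\sigma^2)$ has the form $n^{-1}w'v$ with $\|v\|^2=O(n)$, and so is $O_p(N^{-1/2})$. Since $n\widehat\sigma_{\rm HC}^2$ is a quadratic form in $\widehat\beta$ with bounded coefficients, the same is true under Condition \ref{cond.lin}. Therefore
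\begin{align}\label{eq.Ihat}
\widehat I=\big[\,0,\ \widehat\sigma^2_{\rm HC}+N^{-1/4}/n\,\big]
\end{align}
contains $\sigma^2$ with probability tending to one in every design with $N\to\infty$. The robust estimator may be far from the variance of $\widehat\delta$, but it always bounds the one parameter that the probes leave open. Sharper bounds, in the manner of \citet{agl}, can be used in its place. \exend

\subsection{Conditions for valid and short intervals}

For a distribution $\Lambda$ and a real number $v$, let $\Lambda_v$ be the distribution with characteristic function $\phi_\Lambda(t)e^{-vt^2/2}$, if there is one. For $v\ge0$ it is $\Lambda$ convolved with a normal distribution of variance $v$.

\begin{theorem}[Coverage and length]\label{thm.interval}
Suppose $N\to\infty$, $\tau^2=o(m\log N)$, $\eta=N^{-1/8}$ and $\Pb(\sigma^2\in\widehat I)\to1$. Let the estimator be Horvitz-Thompson, or let it satisfy Condition \ref{cond.lin} with $\tau\le N^{3/4}$.
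\begin{enumerate}
\item[(a)] The coverage of the probe interval is at least $1-\alpha-o(1)$.
\item[(b)] Suppose also that $rT$ converges in distribution to $\Lambda$ for some $r=o(\tau)$, and that $r^2(\widehat I-\sigma^2)\subset[v_--o_p(1),\,v_++o_p(1)]$ for constants $v_-\le0\le v_+$. Then
\[
r(\widehat q+1/\tau)\le q^*+o_p(1),
\]
where $q^*$ is the supremum of $q^+(\Lambda_v)$ over those $v\in[v_-,v_+]$ for which $\Lambda_v$ exists.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound in Theorem \ref{thm.estimate} is $N^{-1/4+o(1)}$. With Lemma \ref{lem.plugin}, this shows that (\ref{eq.good}) holds with probability tending to one. Also $\widehat\delta-\delta-T=o_p(1/\tau)$. Part (a) now follows as in Theorem \ref{thm.finite}.

Suppose (b) fails. Since $r/\tau\to0$, there are $\kappa>0$ and a subsequence along which $\Pb(r\widehat q>q^*+\kappa)$ stays away from zero. Choose realizations in this event that also satisfy (\ref{eq.good}) and the bound on $\widehat I$. Along a further subsequence, they supply nonrandom $G_n$ and $s_n\ge0$ with
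\[
r\,q(G_n)>q^*+\kappa,\qquad r^2(s_n-\sigma^2)\to v\in[v_-,v_+],\qquad\big\|\phi_{G_n}-e^{-(s_n-\sigma^2)t^2/2}\phi\big\|_\tau\le2\eta .
\]
Let $G_n'$ be $G_n$ scaled by $r$. The measure $dt/|t|$ is scale invariant, $\tau/r\to\infty$ and $\eta\to0$. Hence $\phi_{G_n'}$ converges to $\phi_\Lambda(t)e^{-vt^2/2}$ in $L^1$ on every bounded interval. The limit is continuous and equals one at zero, so the standard inequality
\[
G\{|x|>2/t_0\}\le\frac1{t_0}\int_{-t_0}^{t_0}\big(1-\phi_G(t)\big)\,dt
\]
shows that the $G_n'$ are tight. Every limit point has characteristic function $\phi_\Lambda(t)e^{-vt^2/2}$. Thus $\Lambda_v$ exists and $G_n'$ converges to it. The open interval $(-q^*-\kappa,\,q^*+\kappa)$ has probability greater than $1-\alpha$ under $\Lambda_v$, and so under $G_n'$ for large $n$. This contradicts $q(G_n')>q^*+\kappa$.
\end{proof}

\begin{remark}
Part (a) does not assume that the estimator has a limit distribution. It holds along every sequence of designs and outcomes that meets the conditions, so the coverage is uniform.
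\end{remark}

\begin{theorem}[Inference at no first-order cost]\label{thm.free}
Take any sequence of designs with $N\to\infty$ under which $rT$ converges in distribution to $\Lambda$, where $r\le\sqrt n$. Probe them with
\[
m=o(n)\qquad\text{and}\qquad m\log N/r^2\to\infty,
\]
and take $\tau=(r^2m\log N)^{1/4}$ and $\eta=N^{-1/8}$. For estimators other than Horvitz-Thompson, assume Condition \ref{cond.lin} and $r=o(N^{3/4})$, and cap $\tau$ at $N^{3/4}$. Suppose $\Pb(\sigma^2\in\widehat I)\to1$.

Then under the probed design $r(\widehat\delta-\delta)$ has the same limit $\Lambda$, and the probe interval has coverage at least $1-\alpha-o(1)$. Its half-length, multiplied by $r$, is at most
\begin{enumerate}
\item[(i)] $q^+(\Lambda)+o_p(1)$, if the length of $\widehat I$ is $o_p(1/r^2)$;
\item[(ii)] $\Phi^{-1}(1-\alpha/2)\sqrt{V+v_+}+o_p(1)$, if $r=\sqrt n$, $\Lambda$ is normal with mean zero and variance $V$, and $\widehat I$ is (\ref{eq.Ihat}). Here $\Phi$ is the standard normal distribution function and $v_+=\limsup n^{-1}\sum_j(\sum_az_{aj})^2$.
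\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem.cost}, $r(T^{\rm P}-(1-\epsilon)T)$ has second moment at most $2\gamma\epsilon\to0$, so the limit is unchanged. The choice of $\tau$ gives $\tau^2=o(m\log N)$ and $r=o(\tau)$, so Theorem \ref{thm.interval} applies. In case (i), take $v_-=v_+=0$. In case (ii), take $v_-=-\gamma$; the stated $v_+$ is $\limsup n(\bar\sigma^2-\sigma^2)$ by (\ref{eq.sigma}), and $\Lambda_v$ is normal with variance $V+v$ whenever it exists.
\end{proof}

\begin{remark}
Case (i) is the length available to an oracle who knows $\Lambda$. It holds with (\ref{eq.Ihat}) whenever $r=o(\sqrt n)$, however heterogeneous the treatment effects are. It also holds at $r=\sqrt n$ when $\sigma^2$ can be estimated, as for the Horvitz-Thompson mean of one arm, which is the setting of survey sampling. In case (ii), for the H\'ajek estimator of an average treatment effect, $v_+$ is the variance of the unit-level effects. This is the slack in Neyman's bound for complete randomization, and here it is the same for every design.
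\end{remark}

\begin{remark}
The rate $r$ need not be known. For Horvitz-Thompson, the same proof applies to $m=n/\sqrt{\log N}$ and $\tau=\sqrt n(\log N)^{1/8}$, for all $r\le\sqrt n$ at once.
\end{remark}

\section{Lower bounds}\label{sec.lower}

This section shows that the number of probes cannot be reduced, by any other way of altering the design or by any other analysis. Throughout, the original design is the Walsh design, $\delta$ is the average treatment effect, $T$ is given by (\ref{eq.walsh}), $F$ is its distribution, and $\pi_0=1/2$.

\begin{definition}[Design within $m$ changes]
A design is ``within $m$ changes'' of the Walsh design if its assignment $\widetilde D\in\{-1,1\}^n$ can be generated jointly with $D$ so that the expected number of units with $\widetilde D_j\ne D_j$ is at most $m$. The data consist of the outcomes observed under $\widetilde D$ and all of the randomization variables, including $J$ and $\xi$.
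\end{definition}

The probed design is one example, and $m=0$ is the unaltered design. Let $\mathcal{Y}(K,s)$ be the set of outcome vectors that satisfy Condition \ref{cond.z} and $|\sigma^2-s|\le\gamma N^{-1/4}/n$. On this set $\sigma^2$ is effectively known, so the bounds below are not caused by its lack of identification.

\subsection{Two densities}

Define the probability density
\[
f_0(x):=c_0\int_{|x|}^\infty v\,\Big(\frac{\sin v}v\Big)^8dv,
\]
where $c_0$ is a normalizing constant. It is even, positive, decreasing in $|x|$ and $O(x^{-6})$, so it has a finite fourth moment. Call its variance $v_0$. The formula $f_0(x)=f_0(0)-c_0\int_0^xv(\sin v/v)^8dv$ extends it to an entire function. At $v=x+\ii b$ the integrand has modulus at most $e^{8|b|}\min(1,|x|^{-7})$, so
\begin{align}\label{eq.entire}
|f_0(x+\ii b)|\le Ce^{8|b|}(1+|x|)^{-6}.
\end{align}
Moving the line of integration upward shows that $\int f_0(x)e^{\ii Lx}dx$ and $\int x^2f_0(x)e^{\ii Lx}dx$ vanish for $L>8$. Hence, for $L\ge17$,
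\[
f_1(x):=f_0(x)(1+\cos Lx)
\]
is an even probability density with variance $v_0$, and $f_1\le2f_0$. The mean of $\cos Lx$ is $0$ under $f_0$ and $1/2$ under $f_1$.

\begin{lemma}[Two noisy views]\label{lem.views}
Let $\theta$, $\omega$ and $Z$ be independent, with $\omega\sim f_0$ and $Z$ standard normal, and let $\rho>0$. The distributions of $(\theta+\omega,\ \theta+\rho Z)$ under $\theta\sim f_0$ and $\theta\sim f_1$ are within $C\exp\{-\rho^2(L-16)^2/2\}$ in total variation.
\end{lemma}

\begin{proof}
Let $\varphi_\rho$ be the density of $\rho Z$. The difference of the joint densities at $(x_1,x_2)$ is the real part of
\[
\int e^{\ii L\theta}f_0(\theta)f_0(x_1-\theta)\varphi_\rho(x_2-\theta)\,d\theta .
\]
Move the line of integration up by $b>0$. By (\ref{eq.entire}), the integrand then has modulus at most
\[
C\exp\Big\{-(L-16)b+\frac{b^2}{2\rho^2}\Big\}(1+|\theta|)^{-6}(1+|x_1-\theta|)^{-6}\varphi_\rho(x_2-\theta).
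\]
Integrate over $x_1$, $x_2$ and $\theta$, and take $b=(L-16)\rho^2$.
\end{proof}

\subsection{Two populations that look alike}

Fix $r$ with $N\le r^2\le n$. Two priors on the potential outcomes, $\Pi_0$ and $\Pi_1$, are defined by
\[
y_{2j}+y_{1j}=\frac1r\sum_\ell\theta_\ell\chi_\ell(j),\qquad y_{2j}-y_{1j}=\frac1r\sum_\ell\omega_\ell\chi_\ell(j)+e_j .
\]
All of the variables $\theta_\ell$, $\omega_\ell$ and $e_j$ are independent, and they are independent of the randomization. The $\theta_\ell$ have density $f_0$ under $\Pi_0$ and $f_1$ under $\Pi_1$. Under both priors the $e_j$ are standard normal and the $\omega_\ell$ have density $f_0$, except that an independent normal variable with mean zero and variance $r^2$ is added to $\omega_0$. By orthogonality of the $\chi_\ell$,
\begin{align}\label{eq.prior}
rT=\xi\theta_J,\qquad r\delta=\omega_0+\frac rn\sum_je_j,\qquad\sigma^2=\frac1{nr^2}\sum_\ell\theta_\ell^2 .
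\end{align}
Set $s:=v_0M/(nr^2)$. Because $M\le2r^2$, every $y_{aj}$ has fourth moment at most $C$, and $\sigma^2$ has mean $s$ and variance at most $C/(n^2N)$. These constants do not depend on $L$. So, under either prior and for $K\ge1$,
\begin{align}\label{eq.class}
\Pb\big(y\notin\mathcal{Y}(K,s)\big)\le CK^{-4}+CN^{-1/2}.
\end{align}
Let $S_\ell:=\theta_\ell+\xi\omega_{\ell+J}$, with addition of labels modulo two.

\begin{lemma}[What the data reveal about one coefficient]\label{lem.reduce}
Fix $\rho>0$ and $\ell$, and let the $\theta$'s be independent with any distributions. Condition on a value of the randomization variables for which at most $r^2/(4\rho^2)$ units are changed. Then the observed outcomes and the $e_j$ of the unchanged units can be represented as a function of $(S_\ell,\ \theta_\ell+\rho Z)$ and auxiliary variables. Here $Z$ is standard normal and independent of $(\theta_\ell,S_\ell)$. The auxiliary variables are independent of $(\theta_\ell,S_\ell,Z)$, and their distribution does not depend on that of $\theta_\ell$.
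\end{lemma}

\begin{proof}
Twice the observed outcome of unit $j$ is $(y_{2j}+y_{1j})+\widetilde D_j(y_{2j}-y_{1j})$. Since $\chi_J\chi_h=\chi_{h+J}$, this equals
\[
\frac1r\sum_hS_h\chi_h(j)+\widetilde D_je_j\quad\text{if $j$ is unchanged,}\qquad\frac1r\sum_h(2\theta_h-S_h)\chi_h(j)+\widetilde D_je_j\quad\text{if $j$ is changed.}
\]
The pairs $(\theta_h,S_h)$ are independent over $h$. Treat those with $h\ne\ell$, and the $e_j$ of the unchanged units, as auxiliary. What remains is $S_\ell$ and, for each of the $m'$ changed units, the variable $\theta_\ell+\frac r2\chi_\ell(j)\widetilde D_je_j$. If $m'=0$ we are done. Otherwise these variables equal $\theta_\ell$ plus independent normal errors of variance $r^2/4$, so their deviations from their average are auxiliary. The average is $\theta_\ell$ plus a normal error of variance $r^2/(4m')\ge\rho^2$, and that error can be written as $\rho Z$ plus an independent auxiliary one.
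\end{proof}

\begin{lemma}[Indistinguishability]\label{lem.tv}
For any design within $m$ changes, the distributions of the data under $\Pi_0$ and $\Pi_1$ differ in total variation by at most
\[
\frac CM+\frac{16\,m\log M}{(L-16)^2r^2}.
\]
\end{lemma}

\begin{proof}
Take $\rho^2=4\log M/(L-16)^2$. By Markov's inequality, the second term bounds the probability that more than $r^2/(4\rho^2)$ units are changed. Condition on any other value of the randomization variables, and switch the densities of the $M$ coefficients $\theta_\ell$ from $f_0$ to $f_1$ one at a time. By Lemmas \ref{lem.reduce} and \ref{lem.views} and the symmetry of $f_0$, each switch moves the distribution of the data by at most $C/M^2$. The extra noise in $S_J$ can only reduce this distance.
\end{proof}

\subsection{Optimality of the rate and the threshold}

Multiplying all outcomes by a constant multiplies $K$, $\sqrt s$, distances and interval lengths by that constant. So it is enough to prove each of the next two theorems for one value of $K$.

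\begin{theorem}[The rate is minimax]\label{thm.lower.rate}
There are absolute constants $c_1>0$ and $N_1$ with the following property. For every Walsh design with $N\ge N_1$ and every $K>0$ there is an $s$ such that, for any $m\ge0$, any design within $m$ changes and any estimator $\widehat F$,
\[
\sup_{y\in\mathcal{Y}(K,s)}\E\,W_1(\widehat F,F)\ge\frac{c_1K}{\sqrt{N+m\log N}} .
\]
\end{theorem}

\begin{proof}
Take $r^2=N$ and $L=17+8\sqrt{m\log M/N}$, so that the bound in Lemma \ref{lem.tv} is at most $1/4+C/M$. Let $\Theta(G):=\int\cos(Lrx)\,dG(x)$, which is $Lr$-Lipschitz for $W_1$. By (\ref{eq.prior}), $\Theta(F)=M^{-1}\sum_\ell\cos L\theta_\ell$. Except with probability $64/M$, this is within $1/8$ of $0$ under $\Pi_0$ and within $1/8$ of $1/2$ under $\Pi_1$.

Consider the test that chooses $\Pi_1$ when $\Theta(\widehat F)>1/4$. Its two error probabilities sum to at least $3/4-C/M$, so one of them is at least $1/3$ for large $N$. Take $K$ to be a large absolute constant. By (\ref{eq.class}), under that prior there is probability at least $1/4$ that $y\in\mathcal{Y}(K,s)$ and $|\Theta(\widehat F)-\Theta(F)|\ge1/8$. Hence the supremum is at least $1/(32Lr)$, and $Lr=17\sqrt N+8\sqrt{m\log 2N}$.
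\end{proof}

\begin{theorem}[The threshold is necessary]\label{thm.lower.interval}
Fix $\alpha\in(0,1)$, $K>0$ and $A<\infty$. There are a continuous distribution $\Lambda$ and constants $\bar q>q^+(\Lambda)$ and $c_2>0$ with the following property. For any sequence of Walsh designs with $N\to\infty$, and any rates with $N\le r^2\le n$, there are numbers $s$ such that, if the design that is run is within
\[
m\le Ar^2/\log N
\]
changes, and if $\mathcal{C}$ is any interval with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal{Y}(K,s)$, then there are outcomes $y\in\mathcal{Y}(K,s)$ for which $rT$ converges in distribution to $\Lambda$ and
\[
\liminf\ \Pb\big(r\cdot\mathrm{length}(\mathcal{C})>2\bar q\,\big)\ge c_2 .
\]
\end{theorem}

\begin{proof}
\textit{Constants.} Define $q_0$ by $\int_{-q_0}^{q_0}f_0=1-\alpha$. Integrating by parts twice,
\[
\Gamma:=\int_{-q_0}^{q_0}f_0(x)\cos(Lx)\,dx=\frac{2f_0(q_0)\sin(Lq_0)}L+O(L^{-2}).
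\]
Fix $L\ge17$ with $\sin(Lq_0)=1$, so large that $\Gamma>0$ and $16A/(L-16)^2\le\Gamma/12$. Take $K\ge1$ so large that the term $CK^{-4}$ in (\ref{eq.class}) is at most $\Gamma/24$. Let $\Lambda$ have density $f_1$, and define $\bar q<q_0$ by
\[
\int_{-\bar q}^{\bar q}f_0=1-\alpha-\Gamma/3 .
\]
Since $\Lambda[-q_0,q_0]=1-\alpha+\Gamma$ and $f_1\le2f_0$, we have $\Lambda[-\bar q,\bar q]\ge1-\alpha+\Gamma/3$. Thus $q^+(\Lambda)<\bar q$. Call $\mathcal{C}$ \textit{short} if its length is at most $2\bar q/r$, and \textit{long} otherwise.

\textit{Short intervals cannot cover often enough under $\Pi_0$.} Let $\mathcal{O}$ consist of the data, $S_J$ and the $e_j$ of the unchanged units. Apply Lemma \ref{lem.reduce} with $\ell=J$ and $\rho^2=\sqrt{\log N}$. Its restriction on the number of changed units fails with probability at most $4A/\sqrt{\log N}\to0$. The variable $S_J=\theta_J+\xi\omega_0$ contains normal noise of variance $r^2$. So the distribution of $(S_J,\ \theta_J+\rho Z)$ given $\theta_J=\theta$ is within $|\theta|(1/r+1/\rho)$, in total variation, of its distribution given $\theta_J=0$. Consequently $(\theta_J,\mathcal{O})$ is within $o(1)$, in total variation, of an independent pair whose first member has density $f_0$.

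By (\ref{eq.prior}),
\[
r\delta=\Big(\xi S_J+\frac rn\sum_{j\text{ unchanged}}e_j\Big)-\xi\theta_J+\frac rn\sum_{j\text{ changed}}e_j .
\]
The term in parentheses is a function of $\mathcal{O}$. The last term has second moment at most $r^2m/n^2\le A/\log N\to0$. Hence, outside an event of probability $o(1)$, a short interval covers $\delta$ only if $\theta_J$ lies in an interval of length $2\bar q+o(1)$ determined by $\mathcal{O}$. Because $f_0$ is even and unimodal,
\[
\Pb_{\Pi_0}(\mathcal{C}\text{ is short and covers }\delta)\le1-\alpha-\Gamma/3+o(1).
\]
By (\ref{eq.class}), the coverage under $\Pi_0$ is at least $1-\alpha-\Gamma/24-o(1)$. So $\mathcal{C}$ is long with probability at least $\Gamma/3-\Gamma/24-o(1)$.

\textit{Transfer to $\Pi_1$.} Since $\log M/\log N\to1$, the bound in Lemma \ref{lem.tv} is at most $\Gamma/12+o(1)$. Under $\Pi_1$, the empirical distribution function of the $\theta_\ell$ is uniformly within $M^{-1/4}$ of that of $\Lambda$ with probability tending to one. Let $\mathcal{Y}'$ be the set of $y\in\mathcal{Y}(K,s)$ for which this is so. Then
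\[
\Pb_{\Pi_1}(\mathcal{C}\text{ is long},\ y\in\mathcal{Y}')\ge\frac\Gamma3-\frac\Gamma{24}-\frac\Gamma{12}-\frac\Gamma{24}-o(1)=\frac\Gamma6-o(1).
\]
So there are fixed $y\in\mathcal{Y}'$ at which $\mathcal{C}$ is long with probability at least $\Gamma/6-o(1)$. Along them, $rT=\xi\theta_J$ converges in distribution to $\Lambda$, which is symmetric. Take $c_2=\Gamma/6$.
\end{proof}

\begin{remark}
On $\mathcal{Y}(K,s)$, case (i) of Theorem \ref{thm.free} applies with $\widehat I$ equal to the known range of $\sigma^2$. The two theorems therefore concern the same problem. Valid intervals of oracle length can be had in every design if $m\log N/r^2\to\infty$, and they cannot be had along any subsequence on which this ratio is bounded. In particular, some alteration of the design is unavoidable.
\end{remark}

\begin{remark}
Densities whose characteristic functions agree near zero are a standard source of lower bounds in normal deconvolution \citep{carrollhall,fan}, and a logarithmic saving in sample size also appears in \citet{valiant}. The additional difficulty here is that all $n$ units are observed. The construction chooses the treatment effects so that the unchanged units reveal only the sums $S_\ell$, which have the same distribution under both priors.
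\end{remark}

\begin{remark}
The results have limits. Probing must be planned in advance, and it requires that units can be assigned individually. The constants in Theorem \ref{thm.finite} are too large to be useful at ordinary sample sizes, and Theorem \ref{thm.lower.rate} shows that logarithmic accuracy is the price of covering every design. When $r=\sqrt n$ and $\sigma^2$ is not identified, Theorem \ref{thm.interval} bounds the length of the probe interval, but we do not claim that it is the shortest possible.
\end{remark}

\appendix
\section{Notation Index}

\begin{tabular}{|c|p{11cm}|}\hline
$n$, $k$ & Numbers of units and arms\\
$w$, $\dmat$ & Centered inverse-probability weights and their covariance matrix\\
$N$ & Effective sample size, $n/\|\dmat\|$\\
$z$, $X_j$, $T$ & Linearized outcomes, the error due to unit $j$, and the total error\\
$F$, $\phi$ & Distribution and characteristic function of $T$\\
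$\sigma^2$, $\widehat I$ & Variance of $T$ under the Bernoulli design, and an interval for it\\
$\psi$, $\widehat\psi$ & Design factor and its estimator\\
$\pi_0$, $K$, $\gamma$ & Constants of Conditions \ref{cond.pi} and \ref{cond.z}, and $K^2/\pi_0^3$\\
$m$, $\epsilon$ & Expected number and fraction of probes\\
$\tau$, $\eta$ & Frequency cutoff and tolerance of the probe interval\\
$r$, $\Lambda$ & Rate of convergence and limit distribution of $rT$\\
$M$, $\chi_\ell$ & Number of clusters and sign patterns of the Walsh design\\ \hline
\end{tabular}

\begin{thebibliography}{99}

\bibitem[Aronow et al.(2014)]{agl} Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. \textit{Annals of Statistics} 42, 850--871.

\bibitem[Aronow and Samii(2017)]{aronowsamii} Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \textit{Annals of Applied Statistics} 11, 1912--1947.

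\bibitem[Berger and Boos(1994)]{bergerboos} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \textit{Journal of the American Statistical Association} 89, 1012--1016.

\bibitem[Carroll and Hall(1988)]{carrollhall} Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \textit{Journal of the American Statistical Association} 83, 1184--1186.

\bibitem[Chang(2023)]{chang} Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

\bibitem[Chattopadhyay and Imbens(2024)]{chattopadhyay} Chattopadhyay, A. and Imbens, G. W. (2024). Neymanian inference in randomized experiments. arXiv:2409.12498.

\bibitem[Chen(2026)]{chen} Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

\bibitem[Fan(1991)]{fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \textit{Annals of Statistics} 19, 1257--1272.

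\bibitem[Freidling(2026)]{freidling} Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

\bibitem[Harshaw et al.(2021)]{hms} Harshaw, C., Middleton, J. A. and S\"avje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709, revised 2026.

\bibitem[Imbens and Menzel(2021)]{imbensmenzel} Imbens, G. and Menzel, K. (2021). A causal bootstrap. \textit{Annals of Statistics} 49, 1460--1488.

\bibitem[Klosin and Roth(2026)]{klosin} Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.

\bibitem[Li and Ding(2017)]{liding} Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \textit{Journal of the American Statistical Association} 112, 1759--1769.

\bibitem[Li et al.(2018)]{ldr} Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \textit{Proceedings of the National Academy of Sciences} 115, 9157--9162.

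\bibitem[McLeish(1974)]{mcleish} McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \textit{Annals of Probability} 2, 620--628.

\bibitem[Middleton(2021)]{middleton} Middleton, J. A. (2021). Unifying design-based inference: On bounding and estimating the variance of any linear estimator in any experimental design. arXiv:2109.09220.

\bibitem[Neyman(1923)]{neyman} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \textit{Statistical Science} 5 (1990), 465--472.

\bibitem[Valiant and Valiant(2011)]{valiant} Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \textit{Proceedings of the 43rd ACM Symposium on Theory of Computing}, 685--694.

\bibitem[Zinger(1980)]{zinger} Zinger, A. (1980). Variance estimation in partially systematic sampling. \textit{Journal of the American Statistical Association} 75, 206--211.

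\end{thebibliography}

\end{document}
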